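# The Cost of Unordered Episodes in Fault Remediation

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-based learning for fault remediation stores each episode as an unordered set of actions and outcomes. We ask what this summary costs. We assume $m$ deterministic tests and an unknown adaptive policy that is forced to run each test independently with a fixed probability. With at most $k$ fault states, we recover the states and their priors to accuracy $\epsilon$ from unordered episodes in time polynomial in $m$, $k$ and $1/\epsilon$. With no bound on the number of faults, order matters. Estimating the prior of one given fault takes $m^{\Theta(\log(1/\epsilon))}$ ordered episodes, for small $\epsilon\ge 2^{-m^{1/3}}$. It takes $2^{\Theta(m)}$ unordered episodes for a suitable inverse-polynomial $\epsilon$.

## Introduction

A system that learns to repair itself must decide what to remember about each failure. For the cost-sensitive fault remediation (CSFR) model, Littman *et al.* (2004) keep only which actions were taken and what they returned. They discard the order, since it does not affect which faults remain possible. They also show that finding the fewest fault states that explain a set of episodes is as hard as graph coloring.

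Order is indeed irrelevant to a planner that knows the model. This paper asks whether it is irrelevant to *learning* the model. A database of episodes may come from many machines, technicians and software versions. Each chose its tests in response to earlier outcomes, and the database does not say how.

Some exploration is needed for the question to make sense. We assume that each test is forced independently with a fixed probability $p$, and we leave the rest of the policy arbitrary. The answer then depends on the number of faults.

- With $k$ faults, forgetting the order costs at most a polynomial factor, and the coloring obstacle disappears. The states and priors can be recovered in polynomial time (Theorem 1).
- With arbitrarily many faults, quasi-polynomially many ordered episodes are necessary and sufficient to estimate the prior of one given fault to inverse-polynomial accuracy (Theorem 2).
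- Without the order, the same task can require exponentially many episodes (Theorem 3).

## The Logging Model

An episode is a vector with missing entries. Because a policy sees the fault only through the outcomes it records, the entries are *missing at random* in the sense of Rubin (1976). Robins & Gill (1997) studied missing data generated by this kind of sequential choice. Standard weighting methods need complete records to be reasonably likely, whereas here their probability can be $p^m$.

### Model Definition

Fix $0<p<1$. The model consists of:

- $S\subseteq\{0,1\}^m$, a set of fault states, each identified with its test outcomes;
- $\mu$, a prior on $S$;
- in each episode, a fault drawn from $\mu$ and a set $R$ of *flagged* tests, containing each test independently with probability $p$. The fault and the flags are independent of each other and of the past.

A *policy* runs distinct tests one at a time. Its choices may depend on $R$, its own coins, earlier episodes, and the outcomes seen so far. It is *exploring* if it runs every flagged test before stopping. Any policy becomes exploring if it finishes by running each remaining test with probability $p$.

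An *ordered episode* lists the tests and outcomes in sequence. The *unordered episode* is the resulting vector $e\in\{0,1,?\}^m$. Neither records $R$. The learner knows $m$ and $p$, but not the policy. Except in Theorem 1, hidden constants may depend on $p$.

Repair actions fit this model in two cases.

- If all tests precede all repairs, we delete the repair columns and learn the distribution of test outcomes.
- If each fault has exactly one working repair, the final success determines every repair column. We fill these in and treat them as tests that are always run. Tests and repairs may then be interleaved freely, provided the flagged tests are run.

Our lower bounds need only one repair, which fixes every fault and is run last.

### Example

Suppose faults $00$ and $11$ are equally likely. The policy runs the first test. It runs the second if the first returned 1 or the second is flagged. The episodes $11$, $00$ and $0?$ have probabilities $1/2$, $p/2$ and $(1-p)/2$.

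Among episodes containing the second test, its outcome is 1 with frequency $1/(1+p)$ rather than $1/2$. Counting instances is therefore biased. Moreover, if we delete the first column, the remaining entry is no longer missing at random.

### Comparing Priors

Write $e\subseteq x$ if $e$ agrees with $x$ wherever it is defined. For a prior $\nu$, let $\nu(e)=\sum_{x\supseteq e}\nu(x)$.

Condition on all earlier episodes. The probability of flags $R$ and record $e$ is the same for every fault $x\supseteq e$, since the policy sees no difference between them. Call it $g(R,e)$, and put $g(e)=\sum_R g(R,e)$. Under prior $\nu$, the pair $(R,e)$ has law

$$P_\nu(R,e)=g(R,e)\,\nu(e),\qquad\text{and}\qquad \sum_{e\subseteq x}g(e)=1\ \text{ for every }x. \tag{1}$$

This also holds for a policy that is cut short according to the outcomes it has seen.

We can thus compare priors by $\mathcal L(\nu)=\sum_{i=1}^N\ln\nu(e_i)$ without knowing $g$. The next lemma is a standard likelihood-ratio argument (cf. Wong & Shen 1995). Here TV is total variation distance.

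**Lemma 1.** *Let $\nu^\circ$ be a prior with full support, $\mathcal N$ a finite set of priors, and $0<\alpha,\gamma\le1$. Suppose that, given any past,*

$$\mathbb E\,(\mu(e)/\nu^\circ(e))^\alpha\le1+6\alpha\gamma, \tag{2}$$

*and $\mathrm{TV}(P_\mu,P_\nu)\ge\sqrt{10\gamma}$ for all $\nu\in\mathcal N$. If $N\ge3\ln(2|\mathcal N|/\delta)/(\alpha\gamma)$, then with probability at least $1-\delta$, every $\nu\in\mathcal N$ has $\mathcal L(\nu)\le\mathcal L(\nu^\circ)-3\gamma N$.*

**Proof.** For $\nu\in\mathcal N$, equation (1) gives

$$\mathbb E\sqrt{\nu(e)/\mu(e)}=\sum\sqrt{P_\mu P_\nu}\le\sqrt{1-\mathrm{TV}(P_\mu,P_\nu)^2}\le1-5\gamma .$$

Multiply the conditional expectations over the episodes, and apply Markov's inequality and a union bound. With probability at least $1-\delta$, for all $\nu\in\mathcal N$,

$$\mathcal L(\mu)-\mathcal L(\nu)\ge10\gamma N-2\ln\frac{2|\mathcal N|}{\delta},\qquad \mathcal L(\mu)-\mathcal L(\nu^\circ)\le6\gamma N+\frac1\alpha\ln\frac2\delta .$$

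Subtracting proves the claim. □

We always take $\alpha=1/(m+\ln(1/\gamma))$ and $\nu^\circ\ge\gamma U$, where $U$ is uniform on $\{0,1\}^m$. Then $(\mu/\nu^\circ)^\alpha<3$ at every fault and every record.

## Learning a Small Set of Fault States

### Recovery from Partial Vectors

If the policy runs only the flagged tests, an episode is a *lossy sample*, and our task is the population recovery problem of Dvir *et al.* (2012). Wigderson & Yehudayoff (2016) solved it in quasi-polynomial time. Moitra & Saks (2013) showed that, for every fixed $p$ and every prior, all probabilities can be estimated within $\epsilon$ in time polynomial in $m$ and $1/\epsilon$. Sharp rates are due to Polyanskiy, Suresh, & Wu (2017) and De, O'Donnell, & Servedio (2017).

These methods use erasures that are independent of the outcomes, and the example shows why they do not apply to a policy's episodes. To our knowledge, no polynomial-time method was known for that case.

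**Theorem 1.** *Suppose $|S|\le k$, with $k$ known, and $\epsilon\le1/2$. From the unordered episodes of unknown exploring policies, one can compute a prior $\hat\mu$ on at most $k$ states with $\mathrm{TV}(\mu,\hat\mu)\le\epsilon$, with probability at least $1-\delta$. The time and number of episodes are $(mk/\epsilon)^{O(1/p^2)}\operatorname{polylog}(1/\delta)$.*

If every fault has prior above $2\epsilon$, the states with $\hat\mu(x)>\epsilon$ are exactly $S$, so they cover every episode.

We first find candidate states by a method that tolerates deleting columns. We then fit their weights using all columns at once.

### Finding Candidates

Like Dvir *et al.*, we extend prefixes one test at a time. Extra observations can be misleading, as in semi-random graph coloring (Blum & Spencer 1995), so we prune by consistency instead of by estimated frequency.

**Lemma 2.** *Let $0<h<1$ and $K=\lceil16/(ph)\rceil$. From $O(K(mK+\ln(1/\delta)))$ unordered episodes one can compute a list of at most $(2K)^{4/p}$ vectors that, with probability at least $1-\delta$, contains every $x$ with $\mu(x)\ge h$. The time is polynomial in the number of episodes and the list bound.*

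**Proof.** Use $n=\lceil4K((m+1)K+\ln(3mK/\delta))\rceil$ episodes. Let $Y_0$ contain the empty string. For $j=1,\dots,m$, restrict the episodes to the first $j$ tests and call the members of $Y_{j-1}\times\{0,1\}$ candidates. Then proceed as follows.

1. Start with $C=\emptyset$ and all episodes uncovered. While some candidate is consistent with at least $n/K$ uncovered episodes, add it to $C$ and mark those episodes covered. This leaves $|C|\le K$.
2. Say that a set of tests *exposes* $y$ if every member of $C$ differs from $y$ somewhere on that set. Draw $n'=\lceil(24/p)\ln(3m^2K/\delta)\rceil$ fresh sets, each containing each of the first $j$ tests independently with probability $p$.
3. Let $Y_j$ consist of the candidates exposed by at most a $p/4$ fraction of these sets.

Abort if a list exceeds the claimed size. Otherwise output $Y_m$.

*Heavy faults survive.* Fix $x$ with $\mu(x)\ge h$, an index $j$, and any set $C$ of at most $K$ strings. Suppose random flags expose the prefix of $x$ with probability at least $p/8$. The number of episodes whose fault is $x$ and whose flags expose that prefix is binomial with mean at least $2n/K$. It is below $n/K$ with probability at most $\exp(-n/(4K))$. There are at most $mK2^{(m+1)K}$ choices of $(x,j,C)$, so with probability at least $1-\delta/3$ this never happens.

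All such episodes are consistent with the prefix of $x$. None is covered by $C$, because flagged tests are always run. Hence, if the prefix is a candidate and step 1 has stopped, its exposure probability is below $p/8$. Step 3 then drops it with probability at most $\exp(-n'p/24)$. The total over all $x$ and $j$ is at most $\delta/3$.

*The lists stay small.* Except with probability $\delta/3$, at every stage each of the first $j$ tests lies in at least a $p/2$ fraction of the fresh sets. Suppose $Y_j$ is nonempty, and let $y$ be uniform on it. By Shearer's inequality (Chung *et al.* 1986), the entropy of $y$ restricted to a fresh set is, on average over the sets, at least $(p/2)\log_2|Y_j|$.

To describe that restriction, first say whether $y$ is exposed. If it is not, name a member of $C$ that agrees with it there. If it is, name $y$. Therefore

$$\frac p2\log_2|Y_j|\le1+\log_2K+\frac p4\log_2|Y_j| ,$$

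which gives $|Y_j|\le(2K)^{4/p}$. □

### Fitting the Prior

The following bound uses the complex-analytic method of Moitra & Saks (2013) and Polyanskiy, Suresh, & Wu (2017). Let $\beta=\max\{1,(1-p)/p\}$.

**Lemma 3.** *If $|S|\le k$, then for every prior $\nu$ and every exploring policy,*

$$\|\mu-\nu\|_1\le2(2k)^\beta\,\mathrm{TV}(P_\mu,P_\nu).$$

**Proof.** Put $\sigma=\mu-\nu$, $s=\|\sigma\|_1$ and $\Delta=\mathrm{TV}(P_\mu,P_\nu)$. The positive part of $\sigma$ has mass $s/2$ and lies in $S$, so $\sigma(x^*)\ge s/(2k)$ for some $x^*$. With $d$ denoting Hamming distance, let

$$F(z)=\sum_x\sigma(x)z^{d(x,x^*)}. \tag{3}$$

Then $|F|\le s$ on the unit disk.

The number $D$ of flagged tests that disagree with $x^*$ is a function of $(R,e)$. Under fault $x$, the mean of $\zeta^D$ is $(1-p+p\zeta)^{d(x,x^*)}$. Thus $|F|\le2\Delta$ on the disk with center $1-p$ and radius $p$. If $p\ge1/2$, this disk contains 0 and we are done.

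Otherwise substitute $z=(w-1)/(w+1)$. The boundaries of the two disks become the lines $\operatorname{Re}w=0$ and $\operatorname{Re}w=\beta$, and $z=0$ becomes $w=1$. The three-lines theorem gives

$$s/(2k)\le F(0)\le s^{1-1/\beta}(2\Delta)^{1/\beta},$$

which rearranges to the claim. □

**Proof of Theorem 1.** Let $\gamma=\epsilon^2/(40(2k)^{2\beta})$. Apply Lemma 2 with $h=\alpha\gamma/k$ and failure probability $\delta/2$. The faults missing from the resulting list $Y$ have total mass at most $\alpha\gamma$.

Consider mixtures of $U$ and point masses on $Y$ that give $U$ weight at least $\gamma$. On $N$ new episodes, maximize $\mathcal L$ over these mixtures to within $\gamma N$. This is a concave program and takes polynomial time.

Let $M=\lceil(|Y|+1)/\gamma\rceil$. Round each weight up to a multiple of $1/M$ and normalize, obtaining $\nu'$. This loses at most another $\gamma N$. It also places $\nu'$ in a set of at most $(M+1)^{|Y|+1}$ priors determined before the new episodes.

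Let $\nu^\circ$ be the mixture with weight $(1-\gamma)\mu(x)$ on each $x\in Y$ and the remainder on $U$. By Jensen's inequality,

$$\mu(e)^{1+\alpha}\nu^\circ(e)^{-\alpha}\le\sum_{x\supseteq e}\mu(x)^{1+\alpha}\nu^\circ(x)^{-\alpha}.$$

Multiply by $g(e)$, sum, and use (1):

$$\mathbb E\,(\mu(e)/\nu^\circ(e))^\alpha\le\sum_x\mu(x)\,(\mu(x)/\nu^\circ(x))^\alpha\le(1-\gamma)^{-\alpha}+3\alpha\gamma\le1+5\alpha\gamma .$$

So (2) holds. Let $\mathcal N$ contain the rounded priors with $\|\mu-\nu\|_1>\epsilon$. By Lemma 3 they satisfy the other hypothesis of Lemma 1. Since $\mathcal L(\nu')\ge\mathcal L(\nu^\circ)-2\gamma N$, taking

$$N=O\big((|Y|+1)\ln(M/\delta)/(\alpha\gamma)\big)$$

ensures $\|\mu-\nu'\|_1\le\epsilon$, except with probability $\delta/2$.

Finally, $\nu'$ has mass at most $\epsilon/2$ outside $S$, and hence outside its own $k$ heaviest points. Restrict it to those points and normalize. The result is within $2\epsilon$ of $\mu$ in $\ell_1$. The parameter choices give the stated running time. □

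## Learning One Fault among Many

Real systems have many rare faults. We now drop the bound on $|S|$ and ask only for the prior of one given fault, which we may take to be $\mathbf 0$. For lossy samples this remains a polynomial problem, by the theorem of Moitra & Saks.

### Hidden Tables

Robins & Ritov (1997) showed that data missing at random can imitate data that are not, when the missingness depends on a high-dimensional observation. We use their device in the following form.

Suppose some faults are grouped into disjoint *cells*. A *cheating rule* behaves like an exploring policy, with one exception. Once its observations confine the fault to a single cell, its choices may depend on the fault itself.

**Lemma 4.** *Take a prior whose cells each have mass at most $\vartheta$, and a cheating rule. There is a random pair of a prior and an exploring policy whose first $N$ episodes are within total variation $N^2\vartheta/2$ of $N$ independent episodes of the rule. The random prior is unchanged outside the cells.*

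**Proof.** Independently in each cell, draw a representative from the conditional prior and give it the whole mass of the cell. Give the policy the table of representatives. It can now follow the rule without cheating.

Reveal the table only as episodes require it. The two processes coincide until some cell is visited twice, which has probability at most $\binom N2\vartheta$. □

Both lower bounds below use two *worlds*, $\omega=\pm1$, in which $\mu(\mathbf 0)$ differs by more than $2\epsilon$. An estimator that succeeds with probability $2/3$ forces the two laws of its data to be at total variation distance at least $1/3$.

### Ordered Episodes

**Theorem 2.** *Let $m\ge2$ and $\epsilon\le1/2$. For any prior and unknown exploring policies, $m^{O(\log(1/\epsilon))}$ ordered episodes suffice to estimate $\mu(\mathbf 0)$ within $\epsilon$ with probability $2/3$. Conversely, there is $\epsilon_0(p)>0$ such that $m^{\Omega(\log(1/\epsilon))}$ are necessary for large $m$ and $2^{-m^{1/3}}\le\epsilon\le\epsilon_0$.*

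The upper bound concerns the number of episodes, not the running time.

**Proof of the upper bound.** Use the order to cut each episode immediately after its $s$th outcome of 1. The resulting records still satisfy (1).

*Distant priors remain distinguishable.* For a prior $\nu$, define $F$ by (3) with $x^*=\mathbf 0$, and let $\Delta=\mathrm{TV}(P_\mu,P_\nu)$ for the cut records. Take $|\zeta|\le1/2$ and $z=1-p+p\zeta$. Consider the statistic that equals $\zeta^D$ on records with fewer than $s$ ones and equals 0 otherwise.

Under a fault $x$ of weight $|x|<s$, its mean is $z^{|x|}$. Under any other fault, both its mean and $z^{|x|}$ have modulus at most $(1-p/2)^s$. Hence

$$|F(z)|\le2\Delta+4(1-p/2)^s$$

on a fixed disk inside the unit disk. Since $|F|\le2$ on the unit disk, the two-constants theorem gives $c=c(p)>0$ with

$$|\mu(\mathbf 0)-\nu(\mathbf 0)|=|F(0)|\le2\big(\Delta+2(1-p/2)^s\big)^c .$$

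Put $\Delta_0=(\epsilon/2)^{1/c}/2$, and choose $s=O(\log(1/\epsilon))$ with $2(1-p/2)^s\le\Delta_0$. An error above $\epsilon$ then implies $\Delta>\Delta_0$. Set $\gamma=\Delta_0^2/10$.

*A small family contains a good prior.* Let $\eta=\alpha\gamma^2(m+1)^{-s}$ and $M=\lceil m/\eta^2\rceil$. Consider all priors $(1-\gamma)\rho+\gamma U$, where $\rho$ is uniform on a multiset of $M$ vectors. There are at most $2^{mM}$ of them. By Hoeffding's inequality and a union bound, some such $\rho$ has $|\rho(e)-\mu(e)|\le\eta$ for all $3^m$ records. Let $\nu^\circ$ be the corresponding prior.

If $\mu(e)\ge\eta/\gamma$, then $\nu^\circ(e)\ge(1-\gamma)^2\mu(e)$. A cut decision tree has at most $(m+1)^s$ leaves, since a leaf is determined by the times at which ones appear. Thus $\sum_e g(e)\le(m+1)^s$, and the records with $\mu(e)<\eta/\gamma$ have total probability at most $\alpha\gamma$.

The left side of (2) is therefore at most $(1-\gamma)^{-2\alpha}+3\alpha\gamma\le1+6\alpha\gamma$. By Lemma 1, the maximizer of $\mathcal L$ in the family has error at most $\epsilon$ after $O(mM/(\alpha\gamma))=m^{O(\log(1/\epsilon))}$ episodes. □

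**Proof of the lower bound.** Put $a=(1-p)/2$ and $t_0=(1+p)/2$. Let $r=\Theta(\log(1/\epsilon))$ be the largest integer with $a((1-p)/4)^r>2\epsilon$. Use $r$ blocks of $n=\lfloor(m-1)/r\rfloor$ tests and one final test $y$. Any spare tests return 0 and are always run.

Block $i$ is either all zero ($u_i=0$) or has a single one, at position $u_i\in\{1,\dots,n\}$. In a base prior, the blocks are independent, $u_i$ is 0 with probability $1/2$ and otherwise uniform, and $y$ is a fair bit. Let $q=\lfloor t_0n\rfloor/n$. In world $\omega$, multiply the base prior by

$$1+\omega(-1)^ya\prod_i\psi(u_i),\qquad \psi(0)=-(1-q),\quad\psi(u)=1\ \text{ for }u\ne0 .$$

The two values of $\mu(\mathbf 0)$ differ by $a((1-q)/2)^r>2\epsilon$.

The rule pads the flags in each block with random tests to a total of exactly $qn$, and runs them in index order. If some block has too many flags, it runs everything. This overflow has probability at most $r\exp(-\Omega(n))$.

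Absent overflow, the rule finishes by running $y$ with overall probability $t_0$, unless it has seen a one in every block. In that case it cheats and uses probability $t_0/(1+\omega(-1)^ya)$. These probabilities lie in $[p,1]$, so the flag on $y$ can be honored.

Without overflow, the ordered episodes have the same law in both worlds:

- If some block shows no one, its factor in the perturbation is $\frac12\psi(0)+\frac12(1-q)=0$.
- If every block shows a one, the cheating probability cancels the perturbation for each observed value of $y$. The probability that $y$ is unobserved then agrees as well.

Apply Lemma 4 to the cells $\{(u,0),(u,1)\}$ with all $u_i\ne0$. Each has mass at most $n^{-r}$. A successful estimator needs

$$N^2n^{-r}+Nr\exp(-\Omega(n))\ge1/3.$$

Since $r=O(m^{1/3})$ and $n=\Omega(m^{2/3})$, this gives $N=m^{\Omega(r)}$. □

### Unordered Episodes

In the preceding construction, the hidden table is only $r$ ones away from $\mathbf 0$. Without order, a discrepancy can travel much farther. We build a chain in which each fault's complete record can be reached by two different sequences of tests. Changes in the frequencies of the two sequences almost cancel, and a change in the prior conceals the remainder.

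**Theorem 3.** *For every $\ell\ge2$ there is a family of priors and exploring policies with $m=2\ell+O(\log\ell)$ tests and at most $2^\ell\ell^{O(1)}$ faults, and an accuracy*

$$\epsilon=\Omega\big(\ell^{-2-2/\log_2(1/p)}\big),$$

*for which estimating $\mu(\mathbf 0)$ within $\epsilon$ with probability $2/3$ requires at least $2^{\ell/2}/3$ unordered episodes. The policies do not change between episodes, and they run the flagged tests first, in random order.*

**Proof.** Set

$$\theta=(1-p)^2,\qquad\lambda=\frac1{16\ell^2},\qquad\tau=\frac\lambda\ell .$$

Let $r$ be the least positive integer with $p^r\le\theta\lambda/2$, and put

$$\kappa=\theta(1-p^r)/2,\qquad\Lambda=2\lambda+p^r/\kappa .$$

Then $2\lambda\le\Lambda\le4\lambda$ and $2^r=O(\ell^{2/\log_2(1/p)})$.

*The faults.* There are $r$ *carrier* tests and $\ell$ *levels* of two tests each. A fault is a pair $(c,z)$, where $c\in\{0,1\}^r$ gives the carrier outcomes and $z$ is a binary word of length $|z|\le\ell$. Level $i$ reads $10$ or $01$ according to $z_i$ when $i\le|z|$, and reads $00$ otherwise.

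In world $\omega$, let $\xi=\omega(-1)^{c_1+\dots+c_r}$. For $|z|=i$, define

$$\mu_\omega(c,z)=\frac{w_i\,(\Lambda-\xi(-1)^i\tau)}{Z\,2^{r+i}},\qquad Z=\Lambda\sum_{i=0}^\ell w_i .$$

Here $w_0=1$, and

$$w_{j+1}=w_j\,\frac{1-\lambda+(j+1)\Lambda}{1-\lambda-d_j\Lambda},\qquad d_j=\begin{cases}j+1,&j<\ell-1,\\-1,&j=\ell-1.\end{cases} \tag{4}$$

Since $\xi$ averages to zero over $c$, each $\mu_\omega$ is a probability distribution. Each ratio in (4) lies in $[1,1+1/\ell]$, so $1\le w_i<3$ and $Z\le24\ell\lambda$. The all-zero fault has $c=0$ and $z$ empty, and

$$|\mu_{+1}(\mathbf 0)-\mu_{-1}(\mathbf 0)|=\frac{2\tau}{Z2^r}\ge\frac1{12\ell^22^r}.$$

Take $\epsilon=1/(25\ell^22^r)$.

*The rule.* First run the flagged tests in random order. Next toss a fair bit $b$ and run all levels congruent to $b$ modulo 2. This reveals the index $j\in\{-1,\dots,\ell\}$ with $j\equiv b\pmod 2$ and $|z|\in\{j,j+1\}$. Run every level other than $j+1$.

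To *blind* an episode means to run every remaining test except the first unflagged carrier test. Apply the first of the following cases that holds.

1. If all carrier tests are flagged, run everything.
2. If $j\in\{-1,\ell\}$, run everything with probability $\theta\lambda$, and otherwise blind the episode.
3. If a test of level $j+1$ is flagged, blind the episode.
4. Otherwise run the carrier, which reveals $\xi$, and put $y=\xi(-1)^j\tau$. Then run level $j+1$ with probability $\lambda+(j+1)y$ if $|z|=j$, and with probability $\lambda+d_jy$ if $|z|=j+1$.

The probabilities in case 4 lie in $[0,2\lambda]$. They are equal unless $j=\ell-1$, so the rule cheats only there. Every flagged test is run.

There are three kinds of unordered episode. We check that each episode has the same probability in both worlds.

*Blinded episodes.* Such an episode is consistent with two faults, which differ in one carrier bit and so have opposite $\xi$. Both produce it with the same probability, which does not depend on $\omega$. Their priors sum to $2w_i\Lambda/(Z2^{r+i})$, where $i=|z|$.

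*Complete episodes.* A fault with $|z|=i$ gives $j=i$ for one value of $b$ and $j=i-1$ for the other. Put $v=\xi(-1)^i\tau$. Outside case 1, these two routes produce a complete episode with probability $\kappa$ times the following quantities.

| | $j=i$ | $j=i-1$ |
|---|---|---|
| $0\le i<\ell$ | $\lambda+(i+1)v$ | $\lambda-iv$ |
| $i=\ell$ | $\lambda$ | $\lambda+v$ |

Each row sums to $2\lambda+v$. The unordered record does not say which route was taken, so the fault produces it with probability

$$p^r+\kappa(2\lambda+v)=\kappa(\Lambda+v).$$

Multiplying by the prior gives $\kappa w_i(\Lambda^2-\tau^2)/(Z2^{r+i})$, which does not depend on $\omega$.

*Episodes missing level $j+1$.* Such an episode shows $c$ and a word $u$ of length $j$. It comes from one of $(c,u)$, $(c,u0)$ and $(c,u1)$, and has probability

$$\frac{\kappa}{Z2^{r+j}}\Big[w_j(\Lambda-y)\big(1-\lambda-(j+1)y\big)+w_{j+1}(\Lambda+y)\big(1-\lambda-d_jy\big)\Big].$$

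The coefficient of $y$ in the bracket is

$$w_{j+1}(1-\lambda-d_j\Lambda)-w_j\big(1-\lambda+(j+1)\Lambda\big),$$

which vanishes by (4). The rest depends only on $y^2=\tau^2$.

*Removing the cheating.* Take as cells the triples $\{(c,u),(c,u0),(c,u1)\}$ with $|u|=\ell-1$. The rule has identified the cell whenever it cheats. By symmetry in $u$, each cell has mass at most $2^{1-\ell}$, and no cell contains $\mathbf 0$.

Apply Lemma 4 in each world. The resulting laws of $N$ unordered episodes are within total variation $2N^22^{-\ell}$ of each other. This must be at least $1/3$, so $N\ge2^{\ell/2}/3$. □

Theorem 1 with $k=2^m$ gives a matching upper bound of $2^{O(m)}$. Theorem 3 also shows that a bound of $k^{1/2-o(1)}$ episodes is unavoidable, even for a single prior probability and accuracy $1/\operatorname{polylog}k$.

On the family in Theorem 3, order makes the problem polynomial. Keep only the first $T$ tests of each ordered episode, where $T$ is an independent binomial variable with parameters $m$ and $p/2$. Except with probability $\exp(-\Omega(m))$, we have $T\le|R|$. The shortened episode is therefore that close in total variation to a lossy sample with parameter $p/2$, and the algorithm of Moitra & Saks applies.

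## Conclusions

For exploring policies and deterministic tests, unordered episodes support polynomial-time recovery of a small set of fault states, even though covering arbitrary episodes is as hard as graph coloring. When there are many rare faults and the logging policy is unknown, discarding the order can raise the number of episodes needed from polynomial to exponential.

The lower bounds rely on policies that consult large tables, and they leave open what happens for simple policies. Our model also requires a constant exploration rate for every test. Finally, we have not determined the best exponent in Theorem 1, or how to recover repair outcomes when several repairs can fix the same fault.
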